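# MATCHING PCA: HOW MANY BATCH LABELS DOES ORACLE ACCURACY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every observation carries a batch label, additive batch effects can be removed from principal component analysis (PCA) by centering each batch. Weighted hybrid PCA matches this oracle when the number $K$ of batches is fixed, a positive fraction of the labels is known, and the batch effects are weak enough. We ask how many randomly revealed labels are needed as $K$ grows, and show that the critical order is $\sqrt{K\log K}$. Almost every batch can therefore remain entirely unlabeled. Above this order, a polynomial-time method, matching PCA, attains the oracle error under Gaussian noise, with no separation between batches and no safe-set condition. Its main step uses no labels. Repeated minimum-weight matching of deliberately blurred observations shrinks the space of candidate directions from dimension about $K$ to about $\log K$. Conversely, when $K$ grows polynomially with the sample size, no estimator attains the oracle error from $O(\sqrt{K\log K})$ labels, and none beats a random guess in the worst case from $o(\sqrt{K\log K})$ labels. If the unlabeled sample is replaced by its exact population mean and covariance, order $K$ labels are required.

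## 1 INTRODUCTION

Data collected in batches vary both within and between batches, and pooled PCA does not distinguish the two. Anonymous (2026) studies how to recover the within-batch factors when only some batch labels are known. Their weighted hybrid PCA averages a labeled and an unlabeled covariance matrix, and uses the labeled batch means to choose the weight. This presumes that every batch is well represented among the labeled observations. When the batches are wells, donors or devices, there may be more batches than labels. We determine how small the labeled sample can be before the accuracy of fully labeled PCA is lost.

We use the model of Anonymous (2026), with unit noise scale:

$$x_i=\mu_{g_i}+Uf_i+z_i\in\mathbb R^p,\qquad \mathbb P\{g_i=j\}=\pi_j,\qquad 1\le i\le N,\quad 1\le j\le K. \tag{1}$$

The matrix $U\in\mathbb R^{p\times r}$ has orthonormal columns, and the scores $f_i$ have covariance $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$. The target is $P_s=UU^\top$. The between-batch covariance is $\Sigma_\mu=\operatorname{Cov}(\mu_{g_1})$. The label $g_i$ is revealed for $m$ indices chosen uniformly at random.

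Let $J$ be $m$ minus the number of distinct revealed labels. For $J\ge1$, put

$$S_{\rm lab}=\frac1J\sum_{i\text{ labeled}}(x_i-\bar x_{g_i})(x_i-\bar x_{g_i})^\top,$$

where $\bar x_j$ averages the labeled observations in batch $j$. The oracle matrix $S_{\rm or}$ is the same statistic with all $N$ labels revealed, and $\widehat P_{\rm or}$ projects onto its leading $r$ eigenvectors.

A label contributes to $S_{\rm lab}$ only when it repeats. For equal proportions and $m\ll K$, the expected number of repeats is about $m^2/(2K)$. Pooled PCA narrows the search to $K+r$ dimensions, but PCA in that space would need $J\gg K$. We show that the unlabeled observations can narrow the search to about $\log K$ dimensions, and no further. The condition $J\gg\log K$ then gives $m\gg\sqrt{K\log K}$.

The closest result is Theorem 2 of Anonymous (2026). It gives the oracle error for fixed $K$ and $m\asymp N$ when the natural weight is safe, which asymptotically means $(1-m/N)\|\Sigma_\mu\|\le\sqrt{p/N}$. Li et al. (2026) remove mean-shift components without labels, under a random-direction model for the shifts. Spectral projection to $K$ dimensions is classical in mixture learning (Vempala & Wang, 2004). The clustering guarantees of Li & Liu (2021) and Anderson et al. (2024) require separated components, whereas our batches may be impossible to cluster.

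Several of our ingredients have earlier sources. Art et al. (1982) estimate a within-cluster covariance iteratively from differences of close pairs. Haghverdi et al. (2018) use neighbor matching for batch correction, and Bar-Hillel et al. (2005) learn a metric from groups known to share a class. Splitting Gaussian noise by adding more noise underlies data fission (Leiner et al., 2025). Our lower bound uses moment matching in the manner of Wu & Verdú (2010). Hard mixtures in dimension of order $\log K$ appear in Regev & Vijayaraghavan (2017). To our knowledge, the logarithmic reduction that preserves the factors, and the resulting label threshold, are new.

Theorem 1 gives the reduction for arbitrary batch means and proportions. Theorem 2 deduces oracle accuracy from $m\gg\sqrt{K\log K}$ labels. Theorem 3 proves that both orders are optimal when $K$ is polynomial in $N$, including the logarithm. Proposition 1 shows that the pooled mean and covariance cannot deliver this saving.

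**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The orthogonal projector onto a subspace $W$ is $P_W$. Constants $c,C>0$ may change between lines. They depend only on fixed quantities, such as $r$ and the law of the scores, and never on the batch means or proportions.

## 2 MATCHING PCA

Subtracting two observations from the same batch cancels the batch mean and keeps the factors. Without labels, one can pair nearby observations instead. The difficulty is that nearby observations also tend to have similar scores, so subtraction may cancel the factors too.

We therefore choose the pairs from a blurred copy of the data. The factors have bounded total variance, so moderate blurring hides them. Batch variation spread over many more than $\log K$ directions remains visible. Differences of the original observations then keep the factors and lose most of that variation.

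The inputs are $r$ and $K\ge3$; an upper bound on the number of batches will do. If $m>K$, keep $K$ of the labels, chosen at random, and treat the other observations as unlabeled. Both $J$ and $S_{\rm lab}$ refer to the retained labels. Set

$$q=(K+r)\lceil\log K\rceil,\qquad d=\max\{2r,\ \log K,\ \sqrt{J\log K}\}. \tag{2}$$

**Algorithm 1** Matching PCA

1. Reserve $\lceil\log_2(K+r)\rceil$ disjoint groups of $4q$ unlabeled observations.
2. Let $W_0$ be spanned by the leading $\min(p,K+r)$ eigenvectors of the centered covariance of the remaining unlabeled observations. Set $W=W_0$.
3. While $k=\dim W>d$, project an unused group onto $W$ and do the following.
   - Form $\tilde x_i=x_i+sz_i'$, where $s=(k/\log K)^{1/6}$ and the $z_i'$ are independent standard Gaussian vectors in $W$.
   - Find $q$ disjoint pairs $\{i,i'\}$ minimizing $\sum\|\tilde x_i-\tilde x_{i'}\|^2$.
   - Replace $W$ by the span of the leading $\lceil k/2\rceil$ eigenvectors of $\sum(x_i-x_{i'})(x_i-x_{i'})^\top$.
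4. Call the final space $\widehat W$. Return the projector $\widehat P$ onto the leading $r$ eigenvectors of $S_{\rm lab}$ restricted to $\widehat W$. If $J=0$, return any rank-$r$ projector.

The pairing becomes a minimum-weight perfect matching problem after adding $2q$ dummy vertices, each joined to every observation at zero cost. The algorithm thus runs in polynomial time (Edmonds, 1965).

## 3 THEORETICAL GUARANTEES

**Assumption 1.** *As $N\to\infty$, we have $K\to\infty$, $K\log^2K=o(N)$, $p\ge\log K$ and $p/N\to y\in[0,\infty)$.*

**Assumption 2.** *The labels, scores, noise vectors and labeled index set are independent. The $z_i$ are i.i.d. $N(0,I_p)$. The $f_i$ are i.i.d. from a fixed centered law with finite fourth moments, and $\theta_1>\dots>\theta_r>0$.*

**Assumption 3.** *If $y>0$, then $\theta_r>\sqrt y$, $\operatorname{tr}\Sigma_\mu=o(N)$ and $\|U^\top\Sigma_\mu U\|\to0$.*

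**Remark 1.** *The conditions on $\Sigma_\mu$ follow from the boundedness and orthogonality assumption under which Anonymous (2026) compares with the oracle. They allow $K-1$ batch directions that are all stronger than the factors. When $y=0$, the batch means are unrestricted.*

Define

$$\kappa(\theta)=\frac{\theta^2-y}{\theta(\theta+y)},\qquad \mathcal E_{\rm or}=2\sum_{a=1}^r\{1-\kappa(\theta_a)\}.$$

**Theorem 1.** *Under Assumption 2, run steps 1–3 with any fixed $d\ge\max(2r,\log K)$. Then $r\le\dim\widehat W\le d$ and, for all batch means and proportions,*

$$\mathbb E\|(P_{W_0}-P_{\widehat W})U\|_F^2\le C\left\{\Big(\frac{\log K}{d}\Big)^{1/6}+\frac1{\sqrt{\log K}}\right\}.$$

**Theorem 2.** *Under Assumptions 1–3, suppose $m/\sqrt{K\log K}\to\infty$. Then*

$$\|\widehat P-P_s\|_F^2\le\mathcal E_{\rm or}+o_p(1),\qquad \|\widehat P_{\rm or}-P_s\|_F^2=\mathcal E_{\rm or}+o_p(1).$$

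One Gaussian factor suffices for the converse. Fix $\theta>\sqrt y$. Let $\mathcal M_N$ consist of the models (1) satisfying Assumption 2 with

$$r=1,\quad U=u,\quad f_i\sim N(0,\theta),\quad \Sigma_\mu u=0,\quad \|\Sigma_\mu\|\le\theta,\quad \max_j\pi_j\le 2/K.$$

**Theorem 3.** *Under Assumption 1, suppose $K\ge N^\beta$ for a fixed $\beta\in(0,1)$.*

*(i) If $m=O(\sqrt{K\log K})$, then, with the infimum over all unit-vector estimators,*

$$\liminf_{N\to\infty}\ \inf_{\hat u}\ \sup_{\mathcal M_N}\mathbb E\|\hat u\hat u^\top-uu^\top\|_F^2>\mathcal E_{\rm or}.$$

*(ii) If $m=o(\sqrt{K\log K})$, then every estimated subspace $\widehat V$ of dimension at most $d_N=o(\log K)$ satisfies*

$$\inf_{\mathcal M_N}\mathbb E\|P_{\widehat V}u\|^2\to0.$$

*If $\beta>(1+4\theta)/(2+4\theta)$, both statements hold on the subclass with all $\pi_j=1/K$.*

**Remark 2.** *Theorem 2 applies along every sequence of models in $\mathcal M_N$. Hence, in the setting of Theorem 3, the oracle error is uniformly attainable if and only if $m/\sqrt{K\log K}\to\infty$. Part (ii) with $m=0$ shows that the dimension in Theorem 1 has the optimal order.*

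**Remark 3.** *Suppose the side information is instead $J$ independent replicate pairs, each known only to come from a single batch drawn from $\pi$. The same proofs show that oracle accuracy is then uniformly attainable if and only if $J/\log K\to\infty$.*

## 4 COMPARISON WITH POOLED SECOND MOMENTS

Weighted hybrid PCA uses the unlabeled sample through an estimate of the pooled covariance. Even exact knowledge of that covariance does not bring the label requirement below order $K$.

**Proposition 1.** *Let $p\ge K\to\infty$ and $m=o(K)$. Suppose the unit vector $\hat u$ depends only on the labeled sample and on the exact values of $\mathbb Ex_1$ and $\operatorname{Cov}(x_1)$. Then $\inf_{\mathcal M_N}\mathbb E\langle\hat u,u\rangle^2\to0$, even with equal proportions.*

For example, take $p=N$, $K=\lfloor N^{0.9}\rfloor$, $m=\lfloor\sqrt N\rfloor$ and $\theta=3$. Only a vanishing fraction of the batches receives a label. Every estimator in Proposition 1 has worst-case squared alignment tending to zero. Matching PCA has squared alignment at least $2/3-o_p(1)$, which is the oracle value.

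## 5 CONCLUSION

With polynomially many batches, the label requirement for oracle PCA has order $\sqrt{K\log K}$. Unlabeled data confine the recoverable part of the loading space to about $\log K$ dimensions, and repeated labels resolve what remains.

Unlike Anonymous (2026), we assume Gaussian noise and known $r$. The converse does not cover $K=N^{o(1)}$, and for exactly equal proportions it covers only the stated range of $\beta$. The error terms in Theorem 1 decay slowly, and we claim no advantage at moderate sample sizes.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. Appendix A contains the proofs and states the external results on which they rest.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been independently verified.

## A PROOFS FOR MATCHING PCA

Write $\xi_i=\Theta^{-1/2}f_i$. The matrices $\Xi$, $Z$ and $M$ collect, as columns, the standardized scores, noise vectors and batch means of the observations under discussion. We use the standard fact that the singular values of a $k\times n$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

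**Lemma 1.** *(a) Let $D$ be a fixed $k\times n$ matrix with $k\le n$. Let $G$ have i.i.d. $N(0,1/n)$ entries, and let $\tau\in[0,1]$. With probability at least $1-Ce^{-k/2}$,*

$$\tfrac12DD^\top-\delta I\preceq(D+\tau G)(D+\tau G)^\top-\tau^2I\preceq\tfrac32DD^\top+\delta I,\qquad\delta=C\sqrt{k/n}.$$

*(b) Let $A$ be a fixed $k\times r$ matrix with $\|A\|_F^2\le\operatorname{tr}\Theta$, and let $\Pi$ be a fixed orthogonal projector of rank $n\ge k$. Then $\mathbb E\|\Xi\Pi\Xi^\top/n-I\|_F^2\le C/n$ and*

$$\mathbb E\big\|(A\Xi+Z)\Pi(A\Xi+Z)^\top/n-I-AA^\top\big\|\le C\sqrt{k/n}.$$

*Proof of Lemma 1.* For (a), let $\Pi_D$ project onto the row space of $D$. With the stated probability, both $\|GG^\top-I\|$ and $\|G\Pi_D\|$ are at most $C\sqrt{k/n}$. The claim follows from

$$2|v^\top DG^\top v|\le\tfrac12\|D^\top v\|^2+2\|\Pi_DG^\top v\|^2.$$

For (b), the matrix $\Xi\Pi\Xi^\top$ has mean $nI$, and each entry has variance at most $C\operatorname{tr}\Pi^2=Cn$. Moreover, $\mathbb E\|Z\Pi\Xi^\top\|_F^2=krn$, and $Z\Pi Z^\top$ is Wishart with $n$ degrees of freedom. Expanding the product gives the bound. □

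**Lemma 2.** *Consider one round of step 3, conditional on its input space $W$ of dimension $k$. Let $P$ project onto the discarded part of $W$. Then*

$$\mathbb E\|PU\|_F^2\le C\eta,\qquad \eta=s^{-1}+\sqrt{k/q}.$$

*Proof of Lemma 2.* Work in orthonormal coordinates on $W$, and let $A$ represent $P_WU\Theta^{1/2}$. Put

$$T=M+A\Xi,\qquad \zeta=Z+sZ',\qquad \omega=1+s^2.$$

The original and blurred data are $X=T+Z$ and $\widetilde X=T+\zeta$. Since $\|PU\|_F^2\le r$, we may assume that $s$ exceeds a large constant. For the same reason we may ignore events of probability $O(q^{-1}+e^{-k/2})=O(\eta)$, which we call negligible.

Represent a set of $q$ disjoint pairs by the $4q\times q$ matrix $\Delta$ with orthonormal columns $(e_i-e_{i'})/\sqrt2$. Let $\widehat\Delta$ be the selected matching, and set $D=T\widehat\Delta/\sqrt q$.

*Step 1: the matched differences have little total signal.* Condition on $T$ and put $b=3q\log(4q)$. For each fixed $\Delta$, the entries of $\zeta\Delta$ are i.i.d. $N(0,\omega)$. Gaussian and chi-square tail bounds give, with probability at least $1-4e^{-b}$,

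$$|\langle T\Delta,\zeta\Delta\rangle|\le\sqrt{2\omega b}\,\|T\Delta\|_F,\qquad \big|\|\zeta\Delta\|_F^2-\omega kq\big|\le2\omega(\sqrt{kqb}+b).$$

There are at most $(4q)^{2q}$ matchings, so these bounds hold for all of them outside a negligible event. We have $b\le Cq\log K$, $k\ge\log K$ and $\omega\sqrt{k\log K}\le2k/s$. Therefore, for every $\Delta$,

$$\big|\|\widetilde X\Delta\|_F^2-\omega kq-\|T\Delta\|_F^2\big|\le\tfrac12\|T\Delta\|_F^2+Cqk/s.$$

Pairing within batches leaves at most $K$ observations unpaired. Since $(4q-K)/2\ge q$, some matching $\Delta_0$ has $M\Delta_0=0$. Chebyshev's inequality gives $\|T\Delta_0\|_F^2\le\|A\Xi\|_F^2\le Cq$ outside a negligible event. Optimality of $\widehat\Delta$, together with $k/s\ge1$, now yields

$$\|D\|_F^2\le Ck/s,\qquad \|M\widehat\Delta\|_F^2\le Ckq. \tag{3}$$

*Step 2: the discarded space has little signal in every direction.* Gaussian regression gives

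$$Z=\zeta/\omega+\tau Z'',\qquad\tau^2=1-1/\omega,$$

where $Z''$ is standard Gaussian and independent of $(T,\zeta)$. Hence

$$Y:=X\widehat\Delta/\sqrt q=D+\tau G+E,\qquad G=Z''\widehat\Delta/\sqrt q,\qquad E=\frac{\zeta\widehat\Delta}{\omega\sqrt q}.$$

Outside a negligible event, $\|E\|\le\|\zeta\|/(\omega\sqrt q)\le C/s$. Conditional on $(T,\zeta)$, Lemma 1(a) applies to $D+\tau G$.

Put $k'=\lceil k/2\rceil$. By (3), $\sigma_{k'+1}^2(D)\le C/s$, so the upper bound in Lemma 1(a) gives $\sigma_{k'+1}^2(D+\tau G)\le\tau^2+C\eta$. Since $\|PY\|=\sigma_{k'+1}(Y)$ and $\eta\le2$,

$$\|P(D+\tau G)\|^2\le\{\sigma_{k'+1}(D+\tau G)+2\|E\|\}^2\le\tau^2+C\eta.$$

The lower bound in Lemma 1(a) then implies

$$\|PD\|^2\le C\eta. \tag{4}$$

*Step 3: the matching does not cancel the factors.* Let $w_i=A\xi_i+\zeta_i$. The mutual information between $\xi_i$ and $w_i$ is at most

$$\mathbb E\,\mathrm{KL}\{N(A\xi_i,\omega I)\,\|\,N(0,\omega I)\}=\|A\|_F^2/(2\omega).$$

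Apply Pinsker's inequality and a maximal coupling conditional on $w_i$. This gives a vector $\xi_i^\circ$ with the law of $\xi_i$, independent of $w_i$, such that $\mathbb P\{\xi_i^\circ\ne\xi_i\}\le C/s$. Construct the couplings independently across $i$ and independently of the labels. Then $\Xi^\circ$ is independent of $\mathcal F=\sigma\{g_i,w_i:i\le4q\}$, while $M$ and $\widehat\Delta$ are $\mathcal F$-measurable.

Cauchy–Schwarz and the fourth-moment condition give $\mathbb E\|\xi_i-\xi_i^\circ\|^2\le Cs^{-1/2}$. Put $H=\Xi^\circ\widehat\Delta/\sqrt q$. As $s$ is large, Chebyshev's inequality and Lemma 1(b) show that, outside a negligible event,

$$\|\Xi-\Xi^\circ\|_F\le\sqrt q/10,\qquad\|HH^\top-I\|\le1/4.$$

Now $DH^\top=AB+R$, where

$$B=HH^\top+(\Xi-\Xi^\circ)\widehat\Delta H^\top/\sqrt q,\qquad R=M\widehat\Delta H^\top/\sqrt q.$$

The preceding bounds give $\|B-I\|\le1/2$. Thus (4) implies $\|PA\|_F^2\le C\eta+C\|R\|_F^2$. Finally,

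$$\mathbb E(\|R\|_F^2\mid\mathcal F)=r\|M\widehat\Delta\|_F^2/q^2.$$

This is at most $Ck/q$ on the $\mathcal F$-measurable event given by the second inequality in (3). Taking expectations and using $\|PU\|_F^2\le\|PA\|_F^2/\theta_r$ completes the proof. □

*Proof of Theorem 1.* The spaces are nested, so the squared losses in successive rounds add. Each round uses fresh observations, so Lemma 2 applies. The input dimensions lie in $(d,K+r]$, and each is at most $2/3$ of the previous one. Summing the two geometric series gives

$$C(\log K/d)^{1/6}+C\sqrt{(K+r)/q},$$

which is the stated bound. The final dimension is at least $r$ because $d\ge2r$. □

**Lemma 3.** *Under Assumptions 1–3,*

$$2\|(I-P_{W_0})U\|_F^2\le\mathcal E_{\rm or}+o_p(1),\qquad\|\widehat P_{\rm or}-P_s\|_F^2=\mathcal E_{\rm or}+o_p(1).$$

*Proof of Lemma 3.* Step 2 of the algorithm uses $n+1=N(1-o(1))$ observations. Let $\Delta$ have orthonormal columns spanning $\mathbf 1^\perp\subset\mathbb R^{n+1}$. By translation invariance, assume $\mathbb E\mu_{g_1}=0$. With $F=\Theta^{1/2}\Xi$, put

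$$Y_0=(UF+Z)\Delta/\sqrt n,\qquad Y=Y_0+M\Delta/\sqrt n,\qquad P=I-P_{W_0}.$$

Suppose first that $y>0$. We use the following result of Benaych-Georges & Nadakuditi (2012). Let $G$ be a $p\times n$ standard Gaussian matrix, independent of a matrix $F_0$ with $F_0F_0^\top/n\to\Theta$, and let $\theta_r>\sqrt y$. Then the leading singular triples $(\hat s_a,\hat u_a,\hat v_a)$ of $(UF_0+G)/\sqrt n$ satisfy, in probability,

$$\hat s_a^2\to(1+\theta_a)(1+y/\theta_a)>(1+\sqrt y)^2,\qquad\|U^\top\hat u_a\|^2\to\kappa(\theta_a),\qquad a\le r.$$

By Lemma 1(b), this applies to $Y_0$. It also gives the oracle limit, since within-batch centering removes at most $K=o(N)$ degrees of freedom.

Take the singular triples of $Y_0$. They are independent of $M$, whose columns are i.i.d. and centered. The law of $\hat u_a\hat u_a^\top$ is invariant under orthogonal maps fixing $U$. Consequently,

$$\frac{\mathbb E\|M\Delta\hat v_a\|^2}n=\frac{\operatorname{tr}\Sigma_\mu}n\to0,\qquad \frac{\mathbb E\|\Delta^\top M^\top\hat u_a\|^2}n\le\|U^\top\Sigma_\mu U\|+\frac{\operatorname{tr}\Sigma_\mu}{p-r}\to0.$$

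Thus $Y\hat v_a=\hat s_a\hat u_a+o_p(1)$ and $Y^\top\hat u_a=\hat s_a\hat v_a+o_p(1)$ in norm.

Let $P'$ project onto the complement of the leading $K+r$ right singular vectors of $Y$. Then $PY=YP'=PYP'$. Its norm is at most $\|Z\|/\sqrt n=1+\sqrt y+o_p(1)$, because the signal has rank at most $K+r$. Applying $P$ and $P'$ to the two approximate equations gives

$$(\hat s_a-1-\sqrt y)(\|P\hat u_a\|+\|P'\hat v_a\|)\le o_p(1).$$

Hence $\|P\hat u_a\|\to0$ in probability, and

$$\|P_{W_0}U\|_F^2\ge\sum_a\|U^\top P_{W_0}\hat u_a\|^2=\sum_a\kappa(\theta_a)+o_p(1).$$

Now let $y=0$. Lemma 1(b) gives $\|S_{\rm or}-I-U\Theta U^\top\|=o_p(1)$, so the oracle is consistent. If $p\le K+r$, then $P=0$. Otherwise, apply Lemma 1(a) to $D=(M+UF)\Delta/\sqrt n$, whose rank is at most $K+r$. The two inequalities together give $\|PD\|^2\le4\delta=o(1)$ with probability tending to one. If $\Pi$ is the within-batch centering projector, then

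$$D\Delta^\top\Pi F^\top/\sqrt n=UF\Pi F^\top/n=U\{\Theta+o_p(1)\}.$$

Multiplying by $P$ shows that $\|PU\|_F=o_p(1)$. □

*Proof of Theorem 2.* After the truncation in Section 2, we have $m\le K$ and still $m^2/(K\log K)\to\infty$. By convexity,

$$\mathbb EJ=m-K+\sum_j(1-\pi_j)^m\ge m-K+K(1-1/K)^m\ge\frac{m(m-1)}{3K}.$$

Deleting one label changes $J$ by at most one, and at most $2J$ labels have this effect. The Efron–Stein inequality gives $\operatorname{Var}J\le2\mathbb EJ$. Therefore $J/\log K\to\infty$ in probability. By (2), $d/\log K\to\infty$ and $d/J\to0$ in probability.

Condition on the revealed labels. Theorem 1 gives $\|(P_{W_0}-P_{\widehat W})U\|_F=o_p(1)$. Conditionally, $\widehat W$ is independent of the labeled observations. In coordinates on $\widehat W$, let $S$ represent $S_{\rm lab}$ and let $A$ represent $P_{\widehat W}U\Theta^{1/2}$. Lemma 1(b) gives $\|S-I-AA^\top\|=o_p(1)$.

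The projector $\widehat P$ maximizes $\operatorname{tr}(PS)$ among rank-$r$ projectors. Comparing it with one whose range contains the columns of $A$ yields

$$\theta_r\|(P_{\widehat W}-\widehat P)U\|_F^2\le2r\|S-I-AA^\top\|=o_p(1).$$

The result follows from Lemma 3 and the orthogonal decomposition

$$\tfrac12\|\widehat P-P_s\|_F^2=\|(I-P_{W_0})U\|_F^2+\|(P_{W_0}-P_{\widehat W})U\|_F^2+\|(P_{\widehat W}-\widehat P)U\|_F^2.\qquad\square$$

For the lower bound, we construct batch means that imitate Gaussian factors in order $\log K$ directions. Let $\gamma_k=N(0,I_k)$, and let $h_\alpha$ be its orthonormal Hermite polynomials. For $t\in(0,1)$ and a signed measure $\nu$, set

$$\|\nu\|_t^2=\sum_\alpha t^{|\alpha|}\Big(\int h_\alpha\,d\nu\Big)^2.$$

If $w\sim\nu$ and $z\sim\gamma_k$ are independent, then $\|\nu-\gamma_k\|_t^2$ is the chi-square divergence of the law of $\sqrt t\,w+\sqrt{1-t}\,z$ from $\gamma_k$. Mehler's formula gives

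$$\|\delta_w\|_t=(1-t^2)^{-k/4}\exp\Big\{\frac{t\|w\|^2}{2(1+t)}\Big\}. \tag{5}$$

**Lemma 4.** *Fix $\beta,t\in(0,1)$. There is $c_0\in(0,1/2]$ with the following property. For all large $N$ and $N^\beta\le K\le N$, put $k=\lfloor c_0\log K\rfloor$. Then there is a probability measure $\nu=\sum_{j=1}^K\pi_j\delta_{w_j}$ on $\mathbb R^k$, with the $w_j$ not necessarily distinct, such that*

$$0<\pi_j\le2/K,\qquad\int ww^\top d\nu\preceq I,\qquad\|\nu-\gamma_k\|_t^2\le1/N.$$

*If $\beta>(1+t)/2$, one can take all $\pi_j=1/K$.*

*Proof of Lemma 4.* The Richter–Tchakaloff theorem states that the integrals of $n$ integrable functions, including the constant, can be reproduced by a probability measure with at most $n$ atoms (Bayer & Teichmann, 2006). Fix $b\in(1/2,1)$ and $t'\in(t,1)$. Apply the theorem to $\gamma_k$, the monomials of degree at most $\ell$, and the function $e^{b\|w\|^2/2}$. We obtain $\nu_0=\sum_j\rho_j\delta_{w_j}$ with $n_*\le1+\binom{k+\ell}k$ atoms and

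$$\sum_j\rho_je^{b\|w_j\|^2/2}=(1-b)^{-k/2}. \tag{6}$$

Equations (5) and (6) give $\|\nu_0\|_{t'}\le C^k$. The Hermite coefficients of degrees $1,\dots,\ell$ vanish, so

$$\|\nu_0-\gamma_k\|_t^2\le(t/t')^\ell C^{2k}\le1/(4N)$$

for $\ell=\lceil C_1\log N\rceil$, with $C_1$ independent of $c_0$. Moreover,

$$n_*\le1+\{e(k+\ell)/k\}^k\le K^{c_0\log(C/c_0)}.$$

For small $c_0$, this is at most $K/2$. Split atom $j$ into $\lceil K\rho_j/2\rceil$ equal pieces, and then split further until there are exactly $K$ pieces. This proves the first assertion.

For equal weights, round each $\rho_j$ down to a multiple of $1/K$ and move the remaining mass to the origin. The resulting measure $\nu$ splits into $K$ equal pieces, and its second moment is at most that of $\nu_0$. Put $\lambda=t/\{b(1+t)\}<1$. The mass removed from atom $j$ is at most $\rho_j^\lambda K^{-(1-\lambda)}$. By (5) and (6),

$$\|\nu-\nu_0\|_t\le n_*C^kK^{-(1-\lambda)}.$$

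If $\beta>(1+t)/2$, first choose $b$ so close to one that $2\beta(1-\lambda)>1$, and then choose $c_0$ small. The last bound is then $o(N^{-1/2})$. □

**Lemma 5.** *Let $u$ be uniform on the unit sphere of $\mathbb R^p$. Given $u$, let $x_1,\dots,x_N$ be i.i.d. $N(0,I+\theta uu^\top)$. Suppose $p/N\to y>0$ and $\theta>\sqrt y$. For all $\epsilon,L>0$ and all large $N$, every possibly randomized unit-vector estimator satisfies*

$$\mathbb P\{|\langle\hat u,u\rangle|>\sqrt{\kappa(\theta)}+\epsilon\}\le N^{-L}.$$

*Proof of Lemma 5.* Let $(\lambda_j,q_j)$ be the ordered eigenpairs of $N^{-1}\sum_ix_ix_i^\top$, and put $t_j=\langle q_j,u\rangle$. By Bloemendal et al. (2016, Section 2), there is $c>0$ such that

$$\lambda_1-\lambda_2\ge c,\qquad|t_1|\le\sqrt{\kappa(\theta)}+\epsilon/2,$$

outside an event whose probability is smaller than every power of $N$.

Condition on data with $\lambda_1-\lambda_2\ge c$. The posterior density of $(t_j)$ on the sphere is proportional to

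$$\exp\Big\{\frac{N\theta}{2(1+\theta)}\sum_j\lambda_jt_j^2\Big\}.$$

Fix $j\ge2$, condition on all coordinates except $t_1$ and $t_j$, and write $(t_1,t_j)=\rho(\cos\phi,\sin\phi)$. The density of $\phi$ is proportional to $e^{-b\rho^2\sin^2\phi}$ with $b\ge cN$. Its normalizing integral is at least $c/\sqrt b$. Hence $t_j^2>N^{-1/2}$ has probability at most $C\sqrt b\,e^{-b/\sqrt N}\le e^{-c\sqrt N}$.

Given the absolute values $|t_j|$, the signs are independent and uniform. On the event $\max_{j\ge2}t_j^2\le N^{-1/2}$, Hoeffding's inequality bounds the conditional probability of

$$\Big|\sum_{j\ge2}\langle\hat u,q_j\rangle t_j\Big|>\epsilon/2$$

by $2e^{-\epsilon^2\sqrt N/8}$. A union bound finishes the proof. □

*Proof of Theorem 3.* Take $k$ and $\nu$ from Lemma 4 with $t=2\theta/(1+2\theta)$. For this $t$, the equal-weight condition in the lemma is the one stated in the theorem.

*Step 1: the prior.* Let $O$ be a uniformly random $p\times(k+1)$ matrix with orthonormal columns. Let $R=(v,R_\perp)$ be an independent, uniformly random orthogonal matrix of order $k+1$. Set

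$$u=Ov,\qquad\mu_j=\sqrt\theta\,OR_\perp w_j,$$

and permute the batch names uniformly at random. This prior is supported on $\mathcal M_N$.

Let $\mathcal B$ be the partition of $\{1,\dots,N\}$ that groups labeled indices with equal labels and leaves unlabeled indices as singletons. Given $\mathcal B$, the revealed names are independent of $(O,R,X)$. An estimator is therefore a randomized function of $(\mathcal B,X)$. Let $\mathbb P$ denote the joint law of $(O,R,\mathcal B,X)$.

*Step 2: comparison with a law that ignores $v$.* We define two further laws. In both, $(O,R)$ is as above, and $\mathcal B$ is generated by $m$ independent uniform labels from $\{1,\dots,K\}$.

- Under $\mathbb P'$, each block draws an independent $w\sim\nu$, and its observations are $\sqrt\theta\,OR_\perp w+uf_i+z_i$.
- Under $\mathbb Q$, each block draws an independent $w\sim\gamma_{k+1}$, and its observations are $\sqrt\theta\,Ow+z_i$.

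Under $\mathbb Q$, the vector $v$ is uniform on the sphere and independent of $(O,\mathcal B,X)$.

Fix $(O,R)$, and let $\varphi_j(x_B)$ be the density of a block $B$ drawn from batch $j$. The $\mathbb P$-density of $(\mathcal B,X)$ is the sum of $\prod_B\pi_{j_B}^{|B|}\varphi_{j_B}(x_B)$ over assignments that give distinct batches to the labeled blocks. Dropping distinctness bounds it by

$$(2/K)^J\prod_B\sum_j\pi_j\varphi_j(x_B).$$

For $m\le K/2$, the $\mathbb P'$-probability of $\mathcal B$ is $K^{-J}\prod_{l<m-J}(1-l/K)\ge K^{-J}e^{-m^2/K}$. Hence

$$d\mathbb P/d\mathbb P'\le2^Je^{m^2/K}. \tag{7}$$

For $\Lambda\ge1+m^2/K$, let $\mathcal G$ be the event that $J\le\Lambda$ and all blocks have size at most two. Counting coincident pairs and triples gives

$$\mathbb P(\mathcal G^c)\le\frac{m^2}{K\Lambda}+\frac{m^3}{K^2}.$$

Condition on $(O,R,\mathcal B)$ within $\mathcal G$. The ratio $d\mathbb P'/d\mathbb Q$ is a product of $\mathbb Q$-independent factors, two for each block.

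The first factor concerns the coordinates along $OR_\perp$ and depends only on their block average. After normalization, this average is $\sqrt{t_B}\,w+\sqrt{1-t_B}\,z$, with $t_B=|B|\theta/(1+|B|\theta)\le t$. The factor therefore has second moment at most $1+1/N$.

The second factor concerns the coordinate along $u$. It equals one for a singleton. For a pair, it is the density ratio of $N(0,(1+\theta)I_2)$ to $N(0,I_2+\theta\mathbf 1\mathbf 1^\top)$. This ratio has a finite moment of order $b=(2+\theta)/(1+\theta)\le2$, because $b/(1+\theta)>b-1$.

The conditional $L^b(\mathbb Q)$ norm of the product is thus at most $e^{1/2}C^J$. Combining this with (7) and Hölder's inequality gives, for every event $E$,

$$\mathbb P(E)\le\frac{m^2}{K\Lambda}+\frac{m^3}{K^2}+e^{C\Lambda}\,\mathbb Q(E\cap\mathcal G)^{1/(2+\theta)}. \tag{8}$$

In both parts of the theorem, $m^3/K^2\to0$.

*Step 3: part (ii).* Under $\mathbb Q$, condition on $O$ and $\widehat V$. The function $v\mapsto\|P_{\widehat V}Ov\|$ is 1-Lipschitz and has mean at most $\sqrt{d_N/(k+1)}=o(1)$. Concentration on the sphere gives

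$$\mathbb Q\{\|P_{\widehat V}u\|>\epsilon\}\le2e^{-c\epsilon^2k}$$

for large $N$. Choose $\Lambda$ with $1+m^2/K\ll\Lambda\ll\log K$. By (8), $\|P_{\widehat V}u\|\to0$ in $\mathbb P$-probability. This proves (ii).

*Step 4: the loss in locating $O$.* Suppose now that $1+m^2/K\le B_0\log K$. We claim that, for every $\epsilon\in(0,1)$,

$$\mathbb P(E_1)\to0,\qquad E_1=\{\|O^\top\hat u\|>\sqrt{\kappa(\theta)}+\epsilon\}. \tag{9}$$

For $y=0$, the event is empty, so let $y>0$. Fix a unit vector $e\in\mathbb R^{k+1}$. Modify $\mathbb Q$ by drawing the component of $w$ along $e$ independently for each observation, and call the new law $\mathbb Q_e$.

Under $\mathbb Q_e$, condition on $\mathcal B$ and on the restriction of $O$ to $e^\perp$. Then $Oe$ is uniform on the sphere of a known space of dimension $p-k$. The projections of the data onto that space follow the model of Lemma 5, and the remaining coordinates are independent randomization. So the event

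$$|\langle\hat u,Oe\rangle|>\sqrt{\kappa(\theta)}+\epsilon/2$$

has $\mathbb Q_e$-probability smaller than every power of $N$, uniformly in $e$ and in the estimator.

Take $\Lambda=B_1\log K$ with fixed $B_1\ge B_0$. On $\mathcal G$, the ratio $d\mathbb Q/d\mathbb Q_e$ has one factor for each pair. Each factor has a finite second moment, because $1+2\theta<2(1+\theta)$. By Cauchy–Schwarz, the intersection of the same event with $\mathcal G$ has $\mathbb Q$-probability smaller than every power of $N$.

An $\epsilon/2$-net of the sphere has at most $(5/\epsilon)^{k+1}=N^{O(1)}$ points. A union bound shows that $\mathbb Q(E_1\cap\mathcal G)$ is also smaller than every power of $N$. By (8), $\limsup\mathbb P(E_1)\le B_0/B_1$. Letting $B_1\to\infty$ proves (9).

*Step 5: the further loss in locating $v$.* Put $\hat v=O^\top\hat u/\|O^\top\hat u\|$, with a fixed unit vector as its value if the denominator vanishes. Under $\mathbb Q$, the variable $1-\langle\hat v,v\rangle^2$ has law $\operatorname{Beta}(k/2,1/2)$. Hence

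$$\mathbb Q\{\langle\hat v,v\rangle^2>1-\delta\}\le\delta^{k/2}.$$

Apply (8) with $\Lambda=4B_0\log K$. Since $k\asymp\log K$, there is a fixed $\delta>0$, independent of the estimator, for which this event has $\mathbb P$-probability at most $1/4+o(1)$. As $\langle\hat u,u\rangle^2=\|O^\top\hat u\|^2\langle\hat v,v\rangle^2$, equation (9) yields

$$\limsup_{N\to\infty}\mathbb E\langle\hat u,u\rangle^2\le\kappa(\theta)(1-3\delta/4).$$

The loss equals $2-2\langle\hat u,u\rangle^2$, and the worst-case risk is at least the risk under the prior. This proves (i). □

*Proof of Proposition 1.* Let $O$ be a uniformly random $p\times K$ matrix with orthonormal columns, and set

$$\pi_j=1/K,\qquad u=O\mathbf 1/\sqrt K,\qquad\mu_j=\sqrt{\theta K}\,Oe_j-\sqrt\theta\,u.$$

Then $\Sigma_\mu=\theta(OO^\top-uu^\top)$, so the model belongs to $\mathcal M_N$. Its mean is zero and its covariance is $I+\theta OO^\top$.

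Reveal $OO^\top$, together with $f_i$ and $Oe_{g_i}$ for every labeled $i$. Given this information, $u=u_0+\rho v$, where $u_0$ and $\rho\le1$ are known and $\|u_0\|^2\le m/K$. The vector $v$ is uniform on the sphere of a known space of dimension at least $K-m$. After known terms are subtracted, the labeled observations are $\rho(f_i-\sqrt\theta)v+z_i$.

Let $\mathbb Q$ be the joint law in which these residuals are replaced by $z_i$. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac m2\,\mathbb E(f_1-\sqrt\theta)^2=\theta m.$$

Under $\mathbb Q$, the event $E=\{|\langle\hat u,v\rangle|>\epsilon\}$ has probability at most $2e^{-c\epsilon^2K}$. Data processing for relative entropy gives

$$\mathbb P(E)\le\frac{\theta m+\log2}{\log\{1/\mathbb Q(E)\}}\to0.$$

Since $\|u_0\|\to0$, it follows that $\mathbb E\langle\hat u,u\rangle^2\to0$. □
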